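# Active Preference Feedback Collection with an Optimal Warm-up via Electrical Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma et al. (2025b) study how to choose contexts and pairs of arms for human labeling when the reward is modeled by a wide ReLU network. Their $\tilde O((\tilde d/T)^{1/2})$ bound on the worst sub-optimality gap hides a minimum-eigenvalue factor and a factor $1/\kappa$. Here $\kappa$, the smallest slope of the link function, is exponentially small in the reward range. We remove both factors and determine the true cost of small $\kappa$. For the neural tangent kernel class of depth at least three, our algorithm has gap $O(\sqrt{\tilde d\log(T/\delta)/T})$ as soon as $T\ge\tilde\Omega(\tilde d\min\{\tilde d,\kappa^{-1/2}\})$. This holds for any number of contexts and arms, in any input dimension. Up to logarithmic factors, the rate is minimax optimal for every feature map, and the threshold is optimal in the worst case. Linear rewards can require order $1/\kappa$ labels. The square root comes from a new method that infers nearly deterministic preferences from electrical flows in a comparison graph.

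## 1 Introduction

A learner with a small labeling budget should choose which comparisons to request. Mehta et al. (2023) and Das et al. (2024) formalize this task as an active contextual dueling bandit. The learner selects contexts and pairs of arms, and must finally recommend a good arm for *every* context.

Verma et al. (2025b) extend the model to neural rewards. With the hidden factors restored, their Theorems 2 and 3 give a gap of order $\kappa^{-1}\sqrt{\tilde d/(\lambda_\star T)}$, where $\tilde d$ is an effective dimension and $\lambda_\star$ is a normalized minimum eigenvalue. Their argument needs the smallest eigenvalue of a Gram matrix of network gradients to grow linearly in $T$. That cannot happen while $T$ is below the number of parameters.

The factor $1/\kappa$ reflects a real difficulty. If one arm is much better than another, the labeler almost always gives the same answer, which says little about the size of the difference. A regret-minimizing algorithm can learn to avoid such pairs. A learner that answers for all contexts cannot ignore them, because one unexpected preference may hide among many predictable ones. This leads to the following question:

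***How many labels does a guarantee over all contexts cost when preferences can be nearly deterministic?***

We answer it up to logarithmic factors. Our contributions are as follows:

- We show that all clearly decided edges of a comparison graph on $M$ vertices can be oriented with $\tilde O(M\min\{M,\kappa^{-1/2}\})$ labels (Theorem 1). Measuring even one reward difference to constant accuracy can cost order $1/\kappa$ labels. This theorem is our main technical contribution.
- We prove a gap bound of $O(\sqrt{\tilde d\log(T/\delta)/T})$ after a warm-up of $\tilde O(\tilde d\min\{\tilde d,\kappa^{-1/2}\})$ labels (Theorem 2). There is no eigenvalue or width condition, and the constants depend only on the depth.
- We prove matching lower bounds for the rate (Theorem 3) and for the warm-up (Theorem 4). Together they give the label complexity on the sphere jointly in the accuracy, the reward norm and $\kappa$ (Corollary 1).

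The table compares the closest guarantees, omitting logarithms and norm factors.

| Work | Rewards | Gap | Labels before the gap bound is below 1, or warm-up |
|---|---|---|---|
| Verma et al. (2025b) | neural | $\kappa^{-1}\sqrt{\tilde d/(\lambda_\star T)}$ | $\tilde d/(\lambda_\star\kappa^2)$ |
| Das et al. (2024) | linear | $d/\sqrt{\kappa T}$ | $d^2/\kappa$ |
| Zhao and Jun (2026) | linear | recovers the signs of all pairs | $d^2/\kappa$ |
| This paper, upper and lower bounds | neural | $\sqrt{\tilde d/T}$ | $\tilde d\min\{\tilde d,\kappa^{-1/2}\}$ |

## 2 Problem Setting

**Active contextual dueling bandit.** An *instance* consists of a context set $\mathcal C$, possibly infinite, a finite arm set $\mathcal A$, and a known feature map $\varphi:\mathcal C\times\mathcal A\to\mathbb S^{d-1}$. The values of $\varphi$ are called *inputs*. In each of $T$ iterations, the learner queries a triplet $q=(c,a,b)$ of its choice. For the unknown reward function $f$, write
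$$u(q)=f(\varphi(c,a))-f(\varphi(c,b)).$$

**Preference model.** A query returns a fresh Bernoulli label with mean $\mu(u(q))$, where $\mu(v)=1/(1+e^{-v})$. This is the Bradley–Terry–Luce (BTL) model. We often use $e^{-|v|}/4\le\dot\mu(v)\le e^{-|v|}$.

**Reward class.** We use the neural tangent kernel (NTK; Jacot et al., 2018) of a ReLU network of depth $D\ge3$, normalized as in Zhou et al. (2020). Remark 2 discusses $D=2$. Let
$$J_0(v)=\tfrac12+\tfrac1\pi\arcsin v,\qquad J_1(v)=vJ_0(v)+\tfrac1\pi\sqrt{1-v^2}.$$
Starting from $\Sigma_1=\Theta_1=\langle x,x'\rangle$, define
$$\Sigma_{l+1}=J_1(\Sigma_l),\qquad \Theta_{l+1}=\Theta_lJ_0(\Sigma_l)+\Sigma_{l+1},\qquad k=(\Theta_D+\Sigma_D)/2 .$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $\psi(x)=k(\cdot,x)$.

**Assumption 1.** For known $B>0$ and $\kappa\ge0$, the reward belongs to
$$\mathcal F(B,\kappa)=\{f\in\mathcal H:\ \|f\|_{\mathcal H}\le B,\ \ \dot\mu(u(q))\ge\kappa\text{ for all }q\}.$$

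The norm condition is the usual neural-bandit bound on $\mathbf f^\top\mathbf K^{-1}\mathbf f$ (Zhou et al., 2020; Verma et al., 2025a), imposed on all finite sets of inputs. We allow $\kappa=0$, in which case $\kappa^{-1/2}=\infty$.

**Performance measure.** The learner outputs a policy $\pi:\mathcal C\to\mathcal A$. Its worst sub-optimality gap is
$$\Delta^\pi_T=\sup_{c\in\mathcal C}\max_{a\in\mathcal A}u(c,a,\pi(c)).$$

**Complexity measures.** Put $z(q)=B[\psi(\varphi(c,a))-\psi(\varphi(c,b))]$. The effective dimension is
$$\tilde d=\sup_{q_1,\dots,q_T}\log\det\big(I_T+[\langle z(q_s),z(q_t)\rangle]_{s,t\le T}\big).$$
We assume $\tilde d>0$, since otherwise every policy is optimal. Verma et al. (2025b) use a similar log-determinant, over all pairs of arms in the contexts their algorithm selects. Ours does not depend on the algorithm. By Theorem 3, no other definition can yield a guarantee over $\mathcal F(B,\kappa)$ whose rate is better by more than logarithmic factors.

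We also use the metric $\operatorname{dist}(x,x')=DB\|x-x'\|_2^{1/2}$. Every $f\in\mathcal F(B,\kappa)$ is 1-Lipschitz in this metric (Fact 1). Let $\mathcal X_r$ be the set of inputs of those contexts whose inputs have diameter greater than $2r$. Let $M(r)$ be the largest size of a subset of $\mathcal X_r$ with pairwise distances greater than $r$. It is finite and non-increasing in $r$.

Fix $\delta\in(0,1)$ and set
$$\ell=\log(eT/\delta),\qquad \Lambda=\log\big(eT(1+2D^2B^2)\big),\qquad r_0=\gamma_0/\ell^2,\qquad r_1=C_1\ell^{1/4}\sqrt{\tilde d/T}.$$
The constants $\gamma_0\le1/8$ and $C_1$ are chosen in the proofs. The letters $C$ and $\gamma$ denote large and small positive constants that may change from line to line. They depend only on $D$ unless stated otherwise.

## 3 Algorithm for Active Preference Feedback Collection

Our algorithm, `Flow-ADB`, first eliminates every clearly inferior arm in every context. It then runs kernel regression on the remaining arms, where the link has constant slope. It works with the NTK directly and trains no network.

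### 3.1 Reward difference estimation

Consider a triplet with reward difference $u$, and let $[v]_s$ denote $v$ clipped to $[-s,s]$. We use two kinds of measurement.

**Probe at level $s$.** Query the triplet $\lceil Ce^s\ell\rceil$ times and return $\hat v=[\mu^{-1}(\hat p)]_s$, where $\hat p$ is the mean label.

**Reading.** Query until the first 1, and let $N_0$ count the preceding zeros. Then query until the first 0, and let $N_1$ count the preceding ones. Return $Y=h(N_1)-h(N_0)$, where $h(n)=\sum_{j=1}^n1/j$. This is classical inverse binomial sampling (DeGroot, 1959).

**Lemma 1.** *(a) A probe satisfies $|\hat v-[u]_s|\le1$ with probability at least $1-e^{-5\ell}$.*

*(b) If $|u|\le R$, then $\mathbb EY=u$ and $\mathbb EY^2\le2(R+2)^2$. Any $n$ readings of such triplets use at most $9e^Rn$ labels with probability at least $1-e^{-n/2}$. If $|u|\le9$, then $Y-u$ is sub-Gaussian with an absolute constant.*

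### 3.2 Flow-ADB

**Comparison graph.** To *discretize at scale $r$*, take a maximal subset of $\mathcal X_r$ with pairwise distances greater than $r$. Assign each point of $\mathcal X_r$ to a center in this subset within distance $r$.

A triplet is *trivial* if its context has diameter at most $2r$, or if its two inputs have the same center. Otherwise its *type* is the ordered pair $(i,j)$ of their centers. By the Lipschitz property,
$$|u(q)|\le2r\ \text{ for trivial }q,\qquad |u(q)-(f(i)-f(j))|\le2r\ \text{ for }q\text{ of type }(i,j). \tag{1}$$
The comparison graph has an edge $\{i,j\}$ for each type that occurs. Each edge is queried through one fixed representative triplet, whose reward difference is written $u_{ij}=-u_{ji}$.

**Flow decomposition.** Let $H$ be a graph without isolated vertices. Fix reference directions for its edges, and define the incidence matrix $\nabla$ by $(\nabla F)_{ij}=F_i-F_j$. Let $L=\nabla^\top\nabla$ be the Laplacian, and let $p_i$ be the uniform distribution on the neighbors of $i$. For an edge $ij$, put
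$$w^{ij}=\nabla L^+(p_i-p_j),\qquad \bar u_i=\sum_{i'}p_i(i')u_{ii'}.$$
Thus $w^{ij}$ is the electrical flow from the neighborhood of $i$ to the neighborhood of $j$. When $u=\nabla F$ for some $F$, we have
$$u_{ij}=\bar u_i-\bar u_j+\langle w^{ij},u\rangle. \tag{2}$$

Suppose all $|u_{ij}|\le R$. We estimate each of the first two terms only to within about $R/4$, at a cost of $\tilde O(e^{R/2})$ labels per vertex. The third term needs readings, which cost about $e^R$ each. In a dense graph the flows are spread thinly, so a few shared readings serve most edges.

The following procedures apply to a graph with at most $M$ vertices. The constant $C_\star$ comes from Fact 2.

> **Round$(E,R)$**, for an edge set with $|E|>Me^{R/2}$
>
> 1. Repeatedly delete vertices of degree below $\tau=|E|/(2M)$. Let $H$ be the remaining graph and $m$ its number of edges.
> 2. Call an edge of $H$ *good* if $m\|w^{ij}\|_2^2\le4M/\tau$ and $\|w^{ij}\|_1\le12C_\star\log^2M$.
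> 3. At each vertex $i$ of $H$, draw $n_1=\lceil CR^2\ell\rceil$ neighbors $i'$ independently from $p_i$. Probe each $(i,i')$ at level $s=R/2+4$. Replace any result with $|\hat v|\ge s-1$ by $\operatorname{sign}(\hat v)(3R/4+1)$. Let $A_i$ be the average of the results.
> 4. Draw $n_2=\lceil CR^2\ell Me^{-R/2}\rceil$ independent uniform edges $e_t$ of $H$, and take a reading $Y_t$ of each. For each good edge, let $W_{ij}$ be the median of means of the variables $m\,w^{ij}_{e_t}Y_t$, using $\Theta(\ell)$ blocks.
> 5. Return $\hat u_{ij}=-\hat u_{ji}=A_i-A_j+W_{ij}$ for every good edge.

To *test an edge directly*, probe it at level 4. Orient it $i\to j$ if $\hat v_{ij}\ge2$, and $j\to i$ if $\hat v_{ij}\le-2$.

> **Orient**
>
> If $M\le\kappa^{-1/2}$, test all edges directly. Otherwise, for $R$ decreasing from $\lceil\log(1/\kappa)\rceil$ to $9$ in steps of 1:
>
> 1. Let $E$ be the set of unoriented edges.
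> 2. While $|E|>Me^{R/2}$, run Round$(E,R)$, orient $i\to j$ whenever $\hat u_{ij}\ge R/2$, and remove all good edges from $E$.
> 3. Test the edges remaining in $E$ directly.

> **Flow-ADB**
>
> 1. Discretize at scale $r_0$ and run Orient with $M=\max\{1,M(r_0)\}$.
> 2. Eliminate arm $b$ in context $c$ if some $(c,a,b)$ has type $(i,j)$ with $i\to j$. Let $\mathcal A_c$ be the set of surviving arms.
> 3. Discretize at scale $r_1$. Among triplets whose two arms both survive, pick one representative of each type. Call this set $Q$.
> 4. Let $n=\lfloor T/(18e^9)\rfloor$ and $V_0=I$. For $t=1,\dots,n$, choose $q_t\in Q$ maximizing $\|z(q)\|_{V_{t-1}^{-1}}$, take a reading $Y_t$, and set $V_t=V_{t-1}+z(q_t)\otimes z(q_t)$. Skip this step if $Q$ is empty.
> 5. For $q\in Q$, set $\hat u(q)=\langle z(q),V_n^{-1}\sum_tY_tz(q_t)\rangle$. Other triplets of surviving arms inherit the estimate of their representative, or get $\hat u=0$ if trivial.
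> 6. Return $\pi(c)\in\arg\min_{a\in\mathcal A_c}\max_{b\in\mathcal A_c}\hat u(c,b,a)$.

If the budget runs out or some $\mathcal A_c$ is empty, the algorithm returns an arbitrary policy.

### 3.3 Theoretical Results

Our first result concerns arbitrary comparison graphs and involves no kernel. Complete proofs of all statements are in Appendix A.

**Theorem 1.** *There are absolute constants $\gamma_0$ and $C$ with the following property. Consider a simple graph with at most $M$ vertices and edge values $u_{ij}=-u_{ji}$. Suppose that, for some vector $F$, every edge satisfies $\dot\mu(u_{ij})\ge\kappa$ and $|u_{ij}-(F_i-F_j)|\le2\gamma_0/\ell^2$. Suppose also that*
$$T\ge C\ell^5M\min\{M,\kappa^{-1/2}\}. \tag{3}$$
*Then, with probability at least $1-\delta/2$, Orient uses at most $T/2$ labels, every edge oriented $i\to j$ has $u_{ij}\ge1$, and every unoriented edge has $|u_{ij}|\le8$.*

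**Proof sketch.** Each round uses (2) to estimate a quarter of the edges to within $R/2-1$. This crude accuracy is enough. An estimate of magnitude at least $R/2$ certifies the sign, and a smaller one certifies $|u_{ij}|\le R-1$. A round takes $\tilde O(M)$ probes of cost $\tilde O(e^{R/2})$ and $\tilde O(Me^{-R/2})$ readings of cost $O(e^R)$. These costs form a geometric series in $R$.

The next lemma supplies the good edges. It also controls the effect of discretization on (2).

**Lemma 2.** *Let $H$ have at most $M$ vertices, $m$ edges, and minimum degree at least $\tau>0$. Then*
$$\sum_{ij\in E(H)}\|w^{ij}\|_2^2\le M/\tau,\qquad \sum_{ij\in E(H)}\|w^{ij}\|_1\le3C_\star m\log^2M.$$
*If $\|u-\nabla F\|_\infty\le\eta$, then (2) holds up to an error of at most $\eta(3+\|w^{ij}\|_1)$.*

For the NTK, the number of vertices is controlled by the effective dimension.

**Lemma 3.** *(a) If $2\tilde d<T$, then $M(r_1)\le6\tilde d$. (b) For all $r>0$, $\tilde d\le\Lambda M(r)+4r^2T$.*

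These results yield our main theorem.

**Theorem 2.** *Let Assumption 1 hold. Suppose that (3) holds with $M=\max\{1,M(r_0)\}$ and a sufficiently large constant. Then, with probability at least $1-\delta$, `Flow-ADB` satisfies*
$$\Delta_T^\pi\le C\sqrt{\frac{\tilde d\,\log(eT/\delta)}{T}}.$$
*In particular, with $\bar d=\max\{1,\tilde d\}$, this conclusion holds whenever*
$$T\ge C\ell^5\,\bar d\,\min\{\bar d,\kappa^{-1/2}\}. \tag{4}$$

**Remark 1.** The learner need not know $\kappa$. It can use the smallest $\kappa$ for which its budget satisfies (3), because $\mathcal F(B,\kappa)$ grows as $\kappa$ decreases.

### 3.4 Lower Bounds

Both lower bounds apply to all adaptive, randomized algorithms that know the instance, $B$ and $\kappa$.

**Theorem 3 (Rate).** *Let $\kappa\le1/6$. For every instance, every $T$ and every algorithm, there is $f\in\mathcal F(B,\kappa)$ such that, with probability at least $1/3$,*
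$$\Delta_T^\pi\ge\gamma\min\Big\{1,\sqrt{\tilde d/(T\Lambda)}\Big\}.$$

In the next two statements, constants may also depend on $d\ge2$, and $\nu=2(d-1)$.

**Theorem 4 (Warm-up).** *Let $\kappa\le e^{-10}$, let $m\ge55$ be an integer, and let $B\ge Cm^{1/\nu}\log^2m$. There is an instance with two arms and $2m$ distinct inputs that has the following property. For every algorithm with*
$$T\le\tfrac1{100}\,m\min\{m,\kappa^{-1/2}\},$$
*some $f\in\mathcal F(B,\kappa)$ gives $\Delta_T^\pi\ge2$ with probability at least $1/3$.*

This instance has $M(r_0)\le2m$ and $\tilde d\le2m\Lambda$. Hence neither (3) nor (4) can be weakened by more than logarithmic factors.

**Corollary 1.** *Let $B\ge1$, $\kappa\le1/6$ and $0<\varepsilon\le\varepsilon_0(d,D)$. Let $T^\star$ be the least budget such that, on every instance in $\mathbb S^{d-1}$, some algorithm achieves $\Delta_T^\pi\le\varepsilon$ with probability at least $3/4$ for each $f\in\mathcal F(B,\kappa)$. Up to constants and powers of $\log(eB/\varepsilon)$ depending only on $d$ and $D$,*
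$$T^\star\asymp\frac{B^\nu}{\varepsilon^{\nu+2}}+\min\Big\{\frac{B^\nu}{\sqrt\kappa},\,B^{2\nu}\Big\}.$$

In fixed input dimension, the label complexity is therefore polynomial in $B$, even though $1/\kappa$ can be exponential in $B$. At constant accuracy, saturation of the link at worst doubles the exponent of $B$.

## 4 Related Work

**Neural and Kernel Bandits.** Our reward class follows Zhou et al. (2020) and Verma et al. (2025a). Step 4 of `Flow-ADB` is the maximum-variance design analyzed by Vakili et al. (2021). Theorem 3 uses the bump method of Scarlett et al. (2017). Ma and Scarlett (2026) prove a lower bound of similar form for cumulative regret with scalar feedback and general kernels. Lemma 4 applies a known technique for NTK eigenvalue bounds, the diagonal dominance of high Hadamard powers (Panigrahi et al., 2020; Nguyen et al., 2021). We claim no novelty for these tools.

**Dueling Bandits and the Link Slope.** Faury et al. (2020) moved $\kappa$ into a lower-order regret term for logistic bandits. Zhang et al. (2026) and Ben Yahmed et al. (2026) give local-curvature analyses for preference feedback with non-linear rewards. The regret bound of Zhang et al., specialized to linear rewards, keeps an additive term of order $d^2/\kappa^2$. For a single context, Kayal et al. (2025) obtain a $\kappa$-free kernel rate, with a factor $\sqrt{\log|\mathcal A|}$, for sufficiently large $T$. We borrow their plan of eliminating clearly inferior arms first. Their elimination estimates reward differences using the worst-case slope, and Orient replaces that step.

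**Ranking on Graphs.** Hendrickx et al. (2019) relate BTL estimation to electrical resistance, and Li et al. (2022) bound entrywise errors on general graphs. Those works estimate scores, whereas Orient certifies signs without estimating large differences accurately. Our control of discretization error rests on the localization theorem of Schild et al. (2018).

**Active Contextual Dueling Bandits.** Mehta et al. (2023), Das et al. (2024) and Verma et al. (2025b) study the worst gap over contexts. Das et al. conjecture that a multiplicative factor $\kappa^{-1/2}$ in the gap is unavoidable for linear rewards. For the neural class, Theorem 2 rules out such a factor after the warm-up. Zhao and Jun (2026), building on Jun et al. (2021), give instance-dependent linear guarantees after a warm-up of order $d^2/\kappa$.

## 5 Conclusion

For ReLU tangent-kernel rewards, nearly deterministic preferences do not affect the optimal rate. They impose a warm-up whose worst-case length is $\tilde\Theta(\tilde d\min\{\tilde d,\kappa^{-1/2}\})$. Our results concern the number of labels. We have not optimized constants, logarithms or running time, and we report no experiments. The optimal warm-up for each individual instance, and for links other than the logistic one, remains open.

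## A Leftover Proofs

Write $k\succeq k'$ if $k-k'$ is a positive semidefinite kernel. In that case $\|g\|_{\mathcal H_k}\le\|g\|_{\mathcal H_{k'}}$ for every $g\in\mathcal H_{k'}$ (Aronszajn, 1950). We begin with two facts.

**Fact 1 (Properties of the NTK).** *Let $t=\|x-x'\|_2$ and $\rho=\Sigma_{D-1}(x,x')$.*

1. *$\|\psi(x)-\psi(x')\|^2\le D^2t$. Hence $B\|\psi(x)-\psi(x')\|\le\operatorname{dist}(x,x')$.*
2. *$0\le\rho\le1-2^{1-D}t^2$.*
3. *$k\succeq2^{-D}\langle x,x'\rangle$, and $k\succeq\sum_{n\ge1}\alpha_n\rho^{2n+2}$ for summable coefficients $\alpha_n\ge\gamma n^{-3/2}$.*

*Proof.* The function $J_0$ has nonnegative Taylor coefficients. So does $J_1(v)-v/2$, because $J_1'=J_0$ and $J_1(0)=1/\pi$. Moreover, $J_1$ is convex with slope in $[0,1]$, $J_1(-1)=0$ and $J_1(1)=1$. Therefore
$$\max\{v,0\}\le J_1(v)\le(1+v)/2.$$
Since $1-\Sigma_1=t^2/2$ and $D\ge3$, this proves item 2. It also gives $1-\Sigma_l\le t^2/2\le t$ for all $l$.

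Next, $1-J_0(v)=\arccos(v)/\pi\le\sqrt{(1-v)/2}$, so $1-J_0(\Sigma_l)\le t/2$. The numbers $\epsilon_l=l-\Theta_l\ge0$ thus satisfy $\epsilon_1\le t$ and $\epsilon_{l+1}\le\epsilon_l+lt/2+t$. Hence
$$\|\psi(x)-\psi(x')\|^2=\epsilon_D+1-\Sigma_D\le\big(D+1+D(D-1)/4\big)t\le D^2t.$$

Finally, the Schur product theorem gives $\Sigma_{l+1}\succeq\Sigma_l/2$ and $\Theta_l\succeq\Sigma_l$. The first part of item 3 follows, and so does $2k\succeq\rho J_0(\rho)$. Expanding $\arcsin$ gives the second part, with $\alpha_n=\binom{2n}{n}4^{-n}/(2\pi(2n+1))$. ∎

**Fact 2 (Schild et al., 2018, Theorem 1.4 of the arXiv version).** *There is an absolute constant $C_\star$ such that every unweighted graph with $m$ edges and at most $M$ vertices satisfies*
$$\sum_{ij\in E}\|\nabla L^+(\mathbf e_i-\mathbf e_j)\|_1\le C_\star m\log^2M.$$

For a disconnected graph, apply the theorem to each component.

### A.1 Proof of Lemma 1 and Lemma 2

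*Proof of Lemma 1.* (a) Put $v=[u]_s+1$. The event $\hat v>v$ requires $v<s$. In that case $u\le v-1$, and the event implies $\hat p\ge\mu(v)$. With $n$ labels, Chernoff's bound gives it probability at most $\exp(-n\operatorname{kl}(\mu(v),\mu(v-1)))$. This divergence is a Bregman divergence of $\log(1+e^x)$ between points at distance 1. It is therefore at least
$$\tfrac12\min_{|x|\le s+1}\dot\mu(x)\ge e^{-s-1}/8.$$
The lower tail is symmetric.

(b) Let $p=\mu(u)$. Since $\mathbb P(N_1\ge j)=p^j$, we have $\mathbb Eh(N_1)=\sum_jp^j/j=-\log(1-p)$. Likewise $\mathbb Eh(N_0)=-\log p$. Thus $\mathbb EY=u$.

Both $p$ and $1-p$ are at least $e^{-R}/2$, so $\mathbb E(1+N_i)\le2e^R$. We have $h(n)\le1+\log(1+n)$, and $(1+\log x)^2$ is concave on $[1,\infty)$. Jensen's inequality gives $\mathbb Eh(N_i)^2\le(R+2)^2$, and $Y^2\le h(N_0)^2+h(N_1)^2$.

Taking $n$ readings means waiting for $2n$ successes, where each query succeeds with conditional probability at least $e^{-R}/2$. The successes among $\lceil8e^Rn\rceil\le9e^Rn$ queries dominate a binomial variable of mean at least $4n$. That variable is below $2n$ with probability at most $e^{-n/2}$.

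For $|u|\le9$, each $N_i$ has a geometric tail with an absolute rate. Since $h(n)\le2\sqrt n$, the variable $Y$ is sub-Gaussian. ∎

*Proof of Lemma 2.* **The identity.** The endpoints of an edge lie in one component, so $p_i-p_j\in\operatorname{range}L$. Hence
$$\langle w^{ij},\nabla F\rangle=(p_i-p_j)^\top L^+LF=(p_i-p_j)^\top F.$$
For $u=\nabla F$ we also have $\bar u_i=F_i-p_i^\top F$, and (2) follows. Now perturb $u$ by at most $\eta$ on each edge. Each of $u_{ij},\bar u_i,\bar u_j$ changes by at most $\eta$, and the last term changes by at most $\eta\|w^{ij}\|_1$.

**The $\ell_2$ bound.** Let $\mathsf A$ and $\mathsf D$ be the adjacency and degree matrices, and let $P=\mathsf D^{-1}\mathsf A$. Then $p_i=P^\top\mathbf e_i$ and $LP=\mathsf A-\mathsf A\mathsf D^{-1}\mathsf A=P^\top L$. Therefore
$$\sum_{ij}\|w^{ij}\|_2^2=\sum_{ij}(\mathbf e_i-\mathbf e_j)^\top PL^+P^\top(\mathbf e_i-\mathbf e_j)=\operatorname{tr}(LPL^+P^\top)=\operatorname{tr}\big((P^\top)^2LL^+\big).$$
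The matrix $LL^+$ is the orthogonal projection onto $\operatorname{range}L$, and this subspace is invariant under $P^\top$. The last trace is thus the sum of the squares of some of the eigenvalues of $P$. All eigenvalues of $P$ are real, so the trace is at most
$$\operatorname{tr}P^2=\sum_i\sum_{j\sim i}\frac1{\deg i\,\deg j}\le\frac M\tau .$$

**The $\ell_1$ bound.** Let $\lambda_{ij}=\|\nabla L^+(\mathbf e_i-\mathbf e_j)\|_1$. Writing $p_i-p_j=(p_i-\mathbf e_i)+(\mathbf e_i-\mathbf e_j)+(\mathbf e_j-p_j)$ gives
$$\|w^{ij}\|_1\le\frac1{\deg i}\sum_{i'\sim i}\lambda_{ii'}+\lambda_{ij}+\frac1{\deg j}\sum_{j'\sim j}\lambda_{jj'}.$$
Summed over the edges, the right side equals $3\sum_{ij}\lambda_{ij}$. Fact 2 completes the proof. ∎

### A.2 Proof of Theorem 1

Each random event used below has conditional probability at least $1-e^{-5\ell}$, provided all earlier ones occurred. We first assume that they all occur, and count them at the end. Note that (3) implies $M\le T$.

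**Direct tests.** By Lemma 1(a), a direct test that orients $i\to j$ guarantees $u_{ij}\ge1$. A test that leaves the edge unoriented guarantees $|u_{ij}|<3$. Each test costs $O(\ell)$ labels. This settles the case $M\le\kappa^{-1/2}$.

Now let $M>\kappa^{-1/2}$, so that every level satisfies $R\le2\ell$. We prove by induction that all unoriented edges have $|u_{ij}|\le R$ at the start of level $R$. Initially this follows from $\kappa\le\dot\mu(u_{ij})\le e^{-|u_{ij}|}$. If there are no levels, the same inequality already gives $|u_{ij}|\le8$.

**Many edges are good.** Step 1 of a round deletes at most $M\tau=|E|/2$ edges. By Lemma 2 and Markov's inequality, each condition in step 2 fails for at most a quarter of the edges of $H$. So at least $|E|/4$ edges are good, and a level has $O(\ell)$ rounds.

**Vertex terms.** Consider a probe in step 3 of an edge with value $u$.

- If $|\hat v|<s-1$, then $|[u]_s|<s$. Hence $u=[u]_s$, and the error is at most $1\le R/4-1$.
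- Otherwise, $u$ has the sign of $\hat v$ and $|u|\in[R/2+2,R]$. The replacement uses the midpoint of this interval, so its error is at most $R/4-1$.

By Hoeffding's inequality, the true values of the $n_1$ sampled edges average to within $1/4$ of $\bar u_i$. Thus
$$|A_i-\bar u_i|\le R/4-3/4.$$

**Flow terms.** The variables $m\,w^{ij}_{e_t}Y_t$ are i.i.d. with mean $\langle w^{ij},u\rangle$. For a good edge, Lemma 1(b) and $\tau>e^{R/2}/2$ bound their second moment by
$$2(R+2)^2\,m\|w^{ij}\|_2^2\le16(R+2)^2Me^{-R/2}.$$
Also $Me^{-R/2}\ge2$, because $Me^{R/2}<|E|\le M^2/2$. By Chebyshev's inequality, a block of $CR^2Me^{-R/2}$ variables has mean within $1/4$ of the target with probability at least $3/4$. The median of $\Theta(\ell)$ blocks then gives $|W_{ij}-\langle w^{ij},u\rangle|\le1/4$.

**Progress.** By Lemma 2, the error in (2) on a good edge is at most $2\gamma_0\ell^{-2}(3+12C_\star\ell^2)$. Choose $\gamma_0$ so that this is at most $1/4$. Adding the errors,
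$$|\hat u_{ij}-u_{ij}|\le2(R/4-3/4)+1/4+1/4=R/2-1.$$
So $\hat u_{ij}\ge R/2$ implies $u_{ij}\ge1$, and $|\hat u_{ij}|<R/2$ implies $|u_{ij}|\le R-1$. Every edge present at the start of the level is either good in some round or tested directly. This completes the induction. After level 9, all unoriented edges have $|u_{ij}|\le8$.

**Cost.** By Lemma 1(b) and $n_2\ge10\ell$, a round uses at most
$$CMn_1e^{R/2}\ell+9e^Rn_2\le CR^2\ell^2Me^{R/2}$$
labels. A level, including its direct tests, therefore uses at most $C\ell^5Me^{R/2}$. The sum over levels is at most $C\ell^5M\kappa^{-1/2}$, which is at most $T/2$ when the constant in (3) is large enough.

**Failure probability.** Up to the first failure there are at most $T$ probes and $T$ rounds. Each round involves at most $M+M^2+1\le3T^2$ further events. The total failure probability is at most $4T^3e^{-5\ell}\le\delta/2$. ∎

### A.3 Proof of Lemma 3

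We need two auxiliary lemmas, which are also used for the lower bounds.

**Lemma 4.** *Let $0<r\le\sqrt2DB$, and let $x_1,\dots,x_m\in\mathbb S^{d-1}$ have pairwise distances at least $r$. There are $g_1,\dots,g_m\in\mathcal H$ with values in $[0,1]$ such that $g_i(x_i)=1$, $g_i(x)\le1/(4m)$ whenever $\operatorname{dist}(x,x_i)\ge r/2$, and*
$$\Big\|\sum_i\beta_ig_i\Big\|_{\mathcal H}\le C\,\frac Br\log^{1/4}(4m)\,\|\beta\|_2\qquad\text{for all }\beta\in\mathbb R^m.$$

*Proof.* Let $N=\lceil2^D(2DB/r)^4\log(4m)\rceil$ and $k_N=\sum_{n\ge N}\alpha_n\rho^{2n+2}$. Its diagonal value is $\omega=\sum_{n\ge N}\alpha_n\ge\gamma N^{-1/2}$. Put $g_i=k_N(\cdot,x_i)/\omega$. Then $g_i(x_i)=1$ and $0\le g_i(x)\le\rho(x,x_i)^{2N}$.

If $\operatorname{dist}(x,x_i)\ge r/2$, Fact 1(2) gives $0\le\rho\le1-2^{1-D}(r/(2DB))^4$. Hence $g_i(x)\le1/(4m)$. Since $k\succeq k_N$,
$$\Big\|\sum_i\beta_ig_i\Big\|_{\mathcal H}^2\le\omega^{-1}\sum_{i,j}\beta_i\beta_jg_i(x_j)\le\tfrac54\,\omega^{-1}\|\beta\|_2^2\le C\sqrt N\,\|\beta\|_2^2. \qquad∎$$

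**Lemma 5.** *If $1\le m\le\lceil M(r)/3\rceil$, there are triplets $q_1,\dots,q_m$ with input pairs $(x_i,y_i)$ such that $\operatorname{dist}(x_i,x_j)>r$ for $i\ne j$, and $\operatorname{dist}(y_i,x_j)>r/2$ for all $i,j$.*

*Proof.* Take $M(r)$ points $x_i\in\mathcal X_r$ with pairwise distances greater than $r$. Each belongs to a context of diameter greater than $2r$. That context contains an input $y_i$ with $\operatorname{dist}(x_i,y_i)>r$.

Draw an arc from $i$ to $j$ if $\operatorname{dist}(y_i,x_j)\le r/2$. There are no loops, and every out-degree is at most one. Every subgraph of the underlying graph therefore has a vertex of degree at most two, so the graph is 3-colorable. Take $m$ indices from the largest color class. ∎

*Proof of Lemma 3.* (a) We may assume $M(r_1)\ge1$, which implies $r_1\le\sqrt2DB$. Apply Lemmas 5 and 4 with $r=r_1$ and $m=\min\{\lceil M(r_1)/3\rceil,T\}$. The matrix $S_{ij}=g_j(x_i)-g_j(y_i)$ differs from the identity by at most $1/(4m)$ in each entry. Hence
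$$\tfrac34B\|\beta\|_2^2\le B\beta^\top S\beta=\Big\langle\sum_i\beta_iz(q_i),\sum_j\beta_jg_j\Big\rangle\le\Big\|\sum_i\beta_iz(q_i)\Big\|\cdot C\frac B{r_1}\ell^{1/4}\|\beta\|_2 .$$
The Gram matrix of the $z(q_i)$ thus has smallest eigenvalue at least $\gamma r_1^2/\sqrt\ell=\gamma C_1^2\tilde d/T$. Choose $C_1$ so that this is at least $6\tilde d/T$.

Repeat each triplet $\lfloor T/m\rfloor\ge T/(2m)$ times. Adding further triplets cannot decrease the determinant, so
$$\tilde d\ge m\log(1+3\tilde d/m)\ge\tfrac12\min\{m,3\tilde d\}.$$
This forces $m\le2\tilde d<T$. Therefore $M(r_1)\le3m\le6\tilde d$.

(b) Discretize at scale $r$, and let $\mathcal W$ be the span of $\psi(i)$ over the centers $i$. By Fact 1(1), every $z(q)$ is within $2r$ of $\mathcal W$, and $\|z(q)\|^2\le2D^2B^2$. Let $Z=\sum_{t\le T}z(q_t)\otimes z(q_t)$, and let $Z_1,Z_2$ be its compressions to $\mathcal W$ and $\mathcal W^\perp$. Fischer's determinant inequality gives
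$$\log\det(I+Z)\le\log\det(I+Z_1)+\operatorname{tr}Z_2\le M(r)\Lambda+4r^2T. \qquad∎$$

### A.4 Proof of Theorem 2

**Elimination.** By (1), Theorem 1 applies to the graph at scale $r_0$ with $F_i=f(i)$. Condition on a run of Orient for which its conclusion holds.

Triplets of the same type have reward differences within $4r_0\le1/2$ of each other. An eliminated arm is therefore strictly worse than another arm, so all optimal arms survive. A triplet of two surviving arms is trivial or lies on an unoriented edge. In both cases $|u(q)|\le9$.

By Lemma 1(b), step 4 uses at most $T/2$ labels, except with probability $e^{-n/2}\le\delta/4$. Here we used (3), which also gives $n\ge\gamma T$. If $\tilde d>n$, the bound $\Delta_T^\pi\le9$ already proves the claim. So assume $\tilde d\le n$. Lemma 3(a) then gives $|Q|\le(6\tilde d)^2\le T^2$.

**Regression.** Suppose $Q$ is nonempty, and let $\sigma=\max_{q\in Q}\|z(q)\|_{V_n^{-1}}$. The greedy rule ensures $\sigma\le\|z(q_t)\|_{V_{t-1}^{-1}}$ for every $t$. Hence
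$$n\log(1+\sigma^2)\le\log\det V_n\le\tilde d,$$
and so $\sigma^2\le2\tilde d/n$.

Put $\theta=f/B$, so that $\|\theta\|\le1$ and $u(q)=\langle\theta,z(q)\rangle$. For $q\in Q$,
$$\hat u(q)-u(q)=-\langle z(q),V_n^{-1}\theta\rangle+\sum_{t=1}^n\langle z(q),V_n^{-1}z(q_t)\rangle\,(Y_t-u(q_t)).$$
The first term is at most $\sigma$ in absolute value. The squared weights in the sum add up to at most $\sigma^2$. The $q_t$ do not depend on the readings, so the noise terms are independent, centered and sub-Gaussian by Lemma 1(b). A union bound over $Q$ shows that all errors are at most $C\sigma\sqrt\ell$, except with probability $\delta/4$.

**The policy.** By (1), every triplet of surviving arms now has estimation error at most
$$\zeta=4r_1+C\sqrt{\tilde d\ell/T}=O\Big(\sqrt{\tilde d\ell/T}\Big).$$
This also holds when $Q$ is empty. If $a^\star$ is optimal for context $c$, the definition of $\pi$ gives
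$$u(c,a^\star,\pi(c))\le\max_{b\in\mathcal A_c}\hat u(c,b,\pi(c))+\zeta\le\max_{b\in\mathcal A_c}\hat u(c,b,a^\star)+\zeta\le2\zeta .$$
The failure probabilities sum to at most $\delta$.

Finally, suppose (4) holds with a large enough constant. Then $2\tilde d<T$ and $r_1\le r_0$. Lemma 3(a) gives $M(r_0)\le M(r_1)\le6\tilde d$, which implies (3). ∎

### A.5 Proof of Theorem 3 and Theorem 4

*Proof of Theorem 3.* We first prove the following claim. Whenever $1\le m\le\lceil M(r)/3\rceil$, some $f\in\mathcal F(B,\kappa)$ gives
$$\Delta_T^\pi\ge\gamma\min\Big\{1,\ \frac r{\log^{1/4}(4m)},\ \sqrt{\frac mT}\Big\}\quad\text{with probability at least }1/3. \tag{5}$$

Take $q_i$ and $g_i$ from Lemmas 5 and 4. Set $\epsilon=\min\{1,\gamma r/\log^{1/4}(4m),\frac13\sqrt{m/T}\}$, with $\gamma$ small enough that $\|\epsilon g_i\|_{\mathcal H}\le B$. Since $\dot\mu(1)>1/6$, both $\epsilon g_i$ and $-\epsilon g_i$ belong to $\mathcal F(B,\kappa)$. Let $\mathbb P_{\pm i}$ be the corresponding laws of the interaction, and let $\mathbb P_0$ be the law under $f=0$.

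Any input is at distance less than $r/2$ from at most one $x_i$. So $\sum_ig_i(x)^2\le2$, and $\sum_i(g_i(x)-g_i(x'))^2\le4$ for all $x,x'$. Also $\operatorname{kl}(1/2,\mu(v))=\log\cosh(v/2)\le v^2/8$. By the chain rule, some $i$ satisfies
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_{+i})=\operatorname{KL}(\mathbb P_0\|\mathbb P_{-i})\le T\epsilon^2/(2m)\le1/18.$$
Pinsker's inequality and the triangle inequality give $\operatorname{TV}(\mathbb P_{+i},\mathbb P_{-i})\le1/3$.

Let $c$ be the context of $q_i$, and let $\mathcal E=\{g_i(\varphi(c,\pi(c)))\le1/2\}$. Under $\epsilon g_i$, the gap on $\mathcal E$ is at least $\epsilon/2$. Under $-\epsilon g_i$, the gap on the complement is at least $\epsilon/4$, because $g_i(y_i)\le1/4$. Since $\mathbb P_{+i}(\mathcal E)+\mathbb P_{-i}(\mathcal E^{\mathsf c})\ge2/3$, this proves (5).

Now take $r=\sqrt{\tilde d/(8T)}$. Lemma 3(b) gives $M(r)\ge\tilde d/(2\Lambda)$, so we may use $m=\lceil\tilde d/(6\Lambda)\rceil$. Hadamard's inequality gives $\tilde d\le T\Lambda$. Thus $m\le T$ and $\log(4m)\le2\Lambda$. Substituting into (5) proves the theorem. ∎

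*Proof of Theorem 4.* **The instance.** Let $R=\min\{\log(1/(4\kappa)),2\log m\}$, so that $R\ge8$. Write $x^{(1)}$ for the first coordinate of $x$. The band
$$\{x\in\mathbb S^{d-1}:\ \tfrac12-\tfrac1{2R}\le x^{(1)}\le\tfrac12\}$$
has surface measure at least $\gamma/R$. By a volume argument, it contains points $x_1,\dots,x_m$ with pairwise Euclidean distances at least $t=\gamma(mR)^{-1/(d-1)}$, where we may take $t\le7/8$. Put $y_j=-x_j$. All $2m$ points are then $t$-separated. For each pair $(i,j)$, create a context whose two arms have inputs $x_i$ and $y_j$.

**The rewards.** Apply Lemma 4 to the $2m$ points with $r=DB\sqrt t$. The matrix of values of the resulting functions at these points is within $1/4$ of the identity in operator norm. Inverting it gives, for each point $x$, a function $\chi_x$ that equals 1 at $x$ and 0 at the other $2m-1$ points. Its norm is at most $Ct^{-1/2}\log^{1/4}m$. Define
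$$f_0(x)=Rx^{(1)},\qquad f_{ij}=f_0-(R/2+1)(\chi_{x_i}-\chi_{y_j}).$$
By Fact 1(3) and $R\le2\log m$, all these functions have norm at most $Cm^{1/\nu}\log^2m\le B$.

Under $f_0$, the difference between the $x$-arm and the $y$-arm lies in $[R-1,R]$ in every context. Under $f_{ij}$, this difference

- lies in $[-3,-2]$ in context $(i,j)$;
- lies in $[R/2-2,R/2-1]$ elsewhere in row $i$ and column $j$;
- is unchanged in all other contexts.

All differences have magnitude at most $R$, and $\dot\mu(R)\ge e^{-R}/4\ge\kappa$. So all these functions belong to $\mathcal F(B,\kappa)$.

**Indistinguishability.** Couple the runs under $f_0$ and $f_{ij}$, using the same internal randomness and the same uniform variables to generate the labels. While the runs agree, a query in row $i$ or column $j$, other than $(i,j)$, separates them with probability at most $1-\mu(R/2-2)\le e^{2-R/2}$. Queries outside that row and column never separate them.

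Let $N_{ij}$, $N_{i\cdot}$ and $N_{\cdot j}$ count the queries to the context, the row and the column. Then
$$\operatorname{TV}(\mathbb P_0,\mathbb P_{ij})\le\mathbb E_0N_{ij}+e^{2-R/2}\,\mathbb E_0(N_{i\cdot}+N_{\cdot j}).$$
Since $e^{R/2}\ge\frac12\min\{m,\kappa^{-1/2}\}$, the average of the right side over $(i,j)$ is at most
$$\frac T{m^2}+\frac{2e^{2-R/2}T}{m}\le\frac{1+4e^2}{100}<\frac13 .$$
Fix a pair $(i,j)$ with total variation below $1/3$. In this context $f_0$ and $f_{ij}$ have different optimal arms, and the wrong arm loses at least 2. The two error probabilities sum to at least $2/3$, so one of them is at least $1/3$. ∎

**Remark 2.** The square root in (4) is a property of the ReLU kernel. It cannot follow from a bound on $\tilde d$ alone, as a linear example in the spirit of Dong et al. (2019) and Jun et al. (2021) shows.

Let $R=\log(1/(4\kappa))\ge8$ and $N=\lceil e^R\rceil$. Normalized random sign vectors give unit vectors $v_1,\dots,v_N$ in dimension $O(R^3)$ with $|\langle v_i,v_j\rangle|\le1/R$ for $i\ne j$. Let context $j$ have two arms with feature difference $(1,v_j)$. The parameter $(R-1,0)$ gives reward difference $R-1$ in every context. The parameter $(R-1,-Rv_i)$ gives $-1$ in context $i$ and a value in $[R-2,R]$ elsewhere. The coupling above bounds the average total variation by $T(1/N+e^{2-R})$. So $\Omega(1/\kappa)$ labels are needed for a gap below 1, although the dimension is polylogarithmic in $1/\kappa$.

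This example also explains the condition $D\ge3$. For $D=2$ we have $\psi(x)-\psi(-x)=\frac32\langle\cdot,x\rangle$, so antipodal arms reproduce the linear model. The proofs of Theorems 2 and 3 use $D\ge3$ only to get $\rho\ge0$. They therefore also cover $D=2$ when all inputs have nonnegative inner products.

### A.6 Proof of Corollary 1

**Upper bound.** A volume bound gives $M(r)\le C(1+B/r)^\nu$ on every instance. Hence $M(r_0)\le C(B\ell^2)^\nu$. Lemma 3(b) with $r=\gamma\varepsilon/\sqrt\ell$ gives
$$\tilde d\ell/T\le C\ell^{1+\nu/2}\Lambda(B/\varepsilon)^\nu/T+4\gamma^2\varepsilon^2 .$$
Take $\delta=1/4$ and $\gamma$ small. Let $T$ be the claimed expression times a sufficiently large constant and power of $\log(eB/\varepsilon)$. Then $\ell$ and $\Lambda$ are $O(\log(eB/\varepsilon))$, condition (3) holds, and Theorem 2 gives a gap of at most $\varepsilon$.

**First lower bound.** Take one context for each $x\in\mathbb S^{d-1}$, with inputs $x$ and $-x$. For $r\le B$, the set $\mathcal X_r$ is the whole sphere, so $M(r)\ge\gamma(B/r)^\nu$. Let $r=C\varepsilon\log^{1/4}(eB/\varepsilon)$ with $C$ large. This is at most $B$ when $\varepsilon_0$ is small. For $m=\lceil M(r)/3\rceil$, we have $\log(4m)=O(\log(eB/\varepsilon))$. By (5), the gap exceeds $\varepsilon$ with probability at least $1/3$ unless $T\ge\gamma m/\varepsilon^2$. This gives the first term.

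**Second lower bound.** Apply Theorem 4 with $m=\lfloor\gamma(B/\log^2(eB))^\nu\rfloor$. This gives the second term, unless $m<55$ or $\kappa>e^{-10}$. In those two cases the second term is at most a constant multiple of the first. ∎
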